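\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}_\lambda}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Metastable Memory and Random Kernel Limits for a Class of Recurrent Neural Networks}
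\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lam, Sirignano and Spiliopoulos proved that a recurrent neural network (RNN) with $N$ hidden units and a shared recurrent signal, trained online for $\mathcal O(N)$ steps on ergodic data, converges to a deterministic kernel ODE when its recurrent weights are small. We remove the smallness condition and ask whether the network can hold one bit in its memory for as long as training lasts. For the $\tanh$ activation, symmetric input weights and independent inputs, the bit is the sign of the memory. We prove that it is held for a time of order $N^{\kappa/2}$, where $\kappa$ solves $\E[a^{-\kappa}]=1$ and $a$ is the input-dependent slope of the memory map at zero. The kernel limit therefore has a second transition, at $\E[a^{-2}]=1$, strictly beyond the loss of stability at $\E\log a=0$. For output scaling $N^{-\beta}$ with $1/2<\beta<3/4$ we identify the limit at every positive gain. Between the transitions the ODE averages over two stationary laws, with weights set by the Gaussian fluctuation of the initial parameters. At the second transition it is driven by a two-state Markov process with random rates, and the loss can jump upward. Beyond it a fair coin selects one of two ODEs. For symmetric inputs and targets that depend only on the past, nothing is learned below the second transition. For the logistic activation there is no transition, and the deterministic limit holds at every positive gain.
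\end{abstract}

\tableofcontents

\section{Introduction}

A recurrent neural network (RNN) carries information along a data sequence in its hidden layer. The classical way to keep information for a long time is to \emph{latch} it: the hidden state settles in one of several stable regimes and stays there while new inputs arrive \cite{BSF}. Limit theorems for RNNs trained online usually exclude this behaviour by assuming that the hidden state forgets its past at a uniform rate.

Lam, Sirignano and Spiliopoulos \cite{LSS} consider the network
\begin{equation}\label{eq:rnn}
S^i_{k+1}=\sigma\big((W^i_k)^\top X_k+v_k\big),\qquad
v_k=\frac1N\sum_{j=1}^N B^j_kS^j_k,\qquad
\hat Y_k=\frac1{N^\beta}\sum_{i=1}^NC^i_kS^i_{k+1},
\end{equation}
with $S_0^i=0$ and $\beta\in(1/2,1)$, trained online for $NT$ steps. They show that the memory $v_k$ stays close to the mean-field recursion
\begin{equation}\label{eq:mf}
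u_{k+1}=F(X_k,u_k),\qquad F(x,u)=\mu_b\,\E\,\sigma\big((W_0^1)^\top x+u\big),\qquad u_0=0,
\end{equation}
where $\mu_b=\E B^1_0$. We call $\mu_b$ the \emph{gain}. They then obtain a neural tangent kernel limit \cite{JGH} for the output, which is an ODE averaged over the stationary law of \eqref{eq:mf}. Their proof needs a contraction condition, which for $\sigma=\tanh$ forces $\mu_b<1/\sqrt2$, and they conjecture that weaker assumptions suffice.

Take $\sigma=\tanh$ and centred Gaussian input weights. Then $F(x,0)=0$, so $u_k\equiv0$ at every gain. The finite network, however, is displaced from zero by $\mathcal O(N^{-1/2})$ at each step. If zero is unstable, its memory acquires a sign. The recursion \eqref{eq:mf} would preserve that sign for ever, but the finite network can lose it. Since the width and the number of training steps are tied together in \cite{LSS}, the following question arises.
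\begin{center}
\emph{Does a wide RNN hold the sign of its memory for as long as it is trained,\\ and what is the kernel limit if it does not?}
\end{center}

The answer comes from a comparison of two powers of $N$. Let $a(x)=\partial_uF(x,0)$. Zero is unstable when $\E\log a(X_k)>0$. Even then, a run of large inputs saturates the hidden units, makes $a(X_k)<1$, and drags the memory towards zero. It reaches size $r$ with probability of order $r^\kappa$, where $\E[a(X_k)^{-\kappa}]=1$. The sign can be lost at $r\approx N^{-1/2}$, so it is held for about $N^{\kappa/2}$ steps. Training takes about $N$ steps, and the critical exponent is $\kappa=2$.

Theorem \ref{thm:hold} gives the exact law of the sign on the time scale $N^{\kappa/2}$. Theorem \ref{thm:main}, our main result, gives the kernel limit for $\kappa<2$, $\kappa=2$ and $\kappa>2$. The limit can be random in all three cases, although the data are ergodic, the kernel is deterministic and the initial output vanishes. Theorem \ref{thm:unique} shows that the deterministic limit of \cite{LSS} holds for $\tanh$ up to and including the loss of stability, and for the logistic activation at every gain.

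To our knowledge these are the first kernel limits for online training in which the memory has several stationary laws. The analysis of real-time recurrent learning in \cite{LSS2} also assumes contraction. Kernel results for offline training \cite{RNTK,CE} concern sequences of a given finite length, and \cite{Sel} studies how long infinite-width signal propagation remains valid in linear recurrences.

The mechanism has precedents outside machine learning. Bursts away from an invariant state under multiplicative noise are known as on-off intermittency, and the effect of a small additive noise is studied in \cite{PHH}. Freidlin and Koralov \cite{FK} prove metastability on polynomial time scales for perturbed diffusions with invariant surfaces. Matching two power-law tails across an intermediate region is the idea of Derrida and Hilhorst \cite{DH}, made rigorous in \cite{GGG}. A Gaussian fluctuation of the disorder also selects the phase in the random-field Curie--Weiss model \cite{APZ}. Our proofs use the Kesten--Goldie tail theorem \cite{Kesten,Goldie} and averaging by occupation measures \cite{Kurtz}. Because of training, our memory is not a Markov chain, and we compute its switching rates with a test function that tolerates small adapted errors.

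Section \ref{S:model} fixes the model and Section \ref{S:main} states the results. Section \ref{S:memory} analyses the memory as a perturbed one-dimensional recursion. Section \ref{S:weak} shows that the trained network satisfies this recursion and deduces the limit of the outputs. Appendix \ref{S:apriori} contains the a-priori estimates on training.

\section{Assumptions, Data, and Network}\label{S:model}

\subsection{The data sequence}

We use the data model of \cite{LSS}.

\begin{assumption}\label{as:data}
The process $(X_k,Z_k)$ is a Markov chain on a compact subset of $\R^{d}\times\R^{d_z}$. Its kernel $(x,z)\mapsto P((x,z),\cdot)$ is Lipschitz into the $2$-Wasserstein space with constant less than one. The target is $Y_k=f(X_k,Z_k,\eta_k)\in\R$, where $f$ is bounded and Lipschitz, and the $\eta_k$ are i.i.d.\ and independent of the chain.
\end{assumption}

The chain is Feller and has a unique stationary law, so its two-sided stationary version is ergodic. Constants defined by expectations over the data refer to that version. Let $\F_k$ be generated by the initial parameters and $(X_l,Z_l,\eta_l)_{l<k}$, and write $\E_k=\E[\,\cdot\mid\F_k]$.

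\subsection{The network}

\begin{assumption}\label{as:init}
The activation $\sigma$ is $\tanh$ or the logistic function $1/(1+e^{-z})$. The triples $(C^i_0,W^i_0,B^i_0)$ are i.i.d.\ with law $\lambda$ and independent of the data, and their three components are independent. The variables $C^i_0$ and $B^i_0$ are bounded, with means $0$ and $\mu_b>0$ and second moments $\mu_{c^2}$ and $\mu_{b^2}$. The vector $W^i_0$ has an even log-concave density.
\end{assumption}

This includes centred Gaussian and centred uniform input weights. No upper bound is placed on $\mu_b$. Assumptions \ref{as:data} and \ref{as:init} are always in force. We put
\[
\varsigma_{x,u}(w)=\sigma(w^\top x+u),\qquad \delta=N^{-1/2},\qquad \eps=N^{\beta-1},\qquad \bar u=1+\|B^1_0\|_{L^\infty}.
\]
Note that $\delta/\eps\to0$. Memory values $u$ always range over $[-\bar u,\bar u]$, and $x$ over a closed ball containing the inputs.

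For $\sigma=\tanh$ define
\begin{gather*}
\bar a(x)=\int\cosh^{-2}(w^\top x)\,\lambda(dw),\qquad a(x)=\partial_uF(x,0)=\mu_b\,\bar a(x),\\
\m_0=\exp\big(-\E\log\bar a(X_0)\big),\qquad \m_s=\big(\E\,\bar a(X_0)^{-s}\big)^{1/s}\quad(s>0).
\end{gather*}
Thus $\mu_b>\m_0$ means $\E\log a(X_0)>0$. For these gains we also assume the following.

\begin{assumption}\label{as:iid}
For every $(x,z)$, the first marginal of $P((x,z),\cdot)$ is the law of $X_0$. In particular $X_k$ is independent of $\F_k$. The law of $\bar a(X_0)$ has no atoms.
\end{assumption}

The last condition holds if $X_0$ has a density, because $\bar a$ decreases strictly along rays. Under Assumption \ref{as:iid} the function $s\mapsto\m_s$ is continuous and strictly increasing on $[0,\infty)$. For $\mu_b>\m_0$ we define $\kappa\in(0,\infty]$ by $\m_\kappa=\mu_b$, with $\kappa=\infty$ if there is no solution. Then
\begin{equation}\label{eq:kappa}
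\E\,a(X_0)^{-s}<1\ \ (0<s<\kappa),\qquad \E\,a(X_0)^{-\kappa}=1,\qquad \E\,a(X_0)^{-s}>1\ \ (s>\kappa),
\end{equation}
the last two statements applying when $\kappa<\infty$.

\begin{example}\label{ex:recall}
Let the $X_k$ be i.i.d.\ uniform on a centred ball, $Z_{k+1}=X_k/2$ and $Y_k=2|Z_k|$. The task is to recall $|X_{k-1}|$. Assumptions \ref{as:data} and \ref{as:iid} hold.
\end{example}

\subsection{Training}

Fix $\alpha>0$ and $0<\gamma<(1-\beta)/2$. Let $\psi^N$ be a clipping function, equal to the identity on $[-N^\gamma,N^\gamma]$ and with $|\psi^N(y)|\le\min(|y|,2N^\gamma)$. Write $r_k=\psi^N(\hat Y_k)-Y_k$ and $\varsigma_k=\varsigma_{X_k,v_k}$. Truncated backpropagation, as given in \cite[Algorithm 1]{LSS}, is
\begin{equation}\label{eq:sgd}
\begin{gathered}
C^i_{k+1}=C^i_k-\frac{\alpha\eps}N r_k\,\varsigma_k(W^i_k),\qquad
W^i_{k+1}=W^i_k-\frac{\alpha\eps}N r_k\,C^i_k\nabla\varsigma_k(W^i_k),\\
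B^i_{k+1}=B^i_k-\frac{\alpha\eps}{N}r_k\cdot\frac1N\sum_{j=1}^NC^j_kS^j_k\,\sigma'\big((W^j_k)^\top X_k+v_k\big).
\end{gathered}
\end{equation}
Differentiating the one-step loss gives $S^i_k$ in place of $S^j_k$ in the last line. Our proofs apply to both versions. In either case $v_k$ is $\F_k$-measurable. The output is described by the functional
\[
g^N_k(h)=N^{-\beta}\sum_{i=1}^NC^i_kh(W^i_k),\qquad h\in C^2_b(\R^d),
\]
so that $\hat Y_k=g^N_k(\varsigma_k)$.

\section{Main Results}\label{S:main}

We describe first the memory, then the outputs, and finally the loss.

\subsection{Metastability of the memory layer}

For the stationary data, let
\[
u^+_k=\lim_{j\to\infty}F(X_{k-1},\cdot)\circ\cdots\circ F(X_{k-j},\cdot)(\bar u)\ \ge 0.
\]
The limit exists by monotonicity. Let $\mu^+$, $\mu^-$ and $\mu^\circ$ be the laws of $(X_0,Z_0,Y_0,u)$ with $u=u^+_0$, $u=-u_0^+$ and $u=0$ respectively. We write $\sH=(x,z,y,u)$.

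\begin{lemma}\label{lem:stationary}
The stationary laws of the mean-field chain $(X_k,Z_k,Y_k,u_k)$ are as follows.
\begin{enumerate}
\item If $\sigma$ is logistic, the only one is $\mu^+$.
\item If $\sigma=\tanh$ and $\mu_b\le\m_0$, the only one is $\mu^\circ$.
\item If $\sigma=\tanh$, $\mu_b>\m_0$ and Assumption \ref{as:iid} holds, they are the convex combinations of $\mu^+$, $\mu^-$ and $\mu^\circ$. Moreover $\E(u_0^+)^{-s}<\infty$ for $0<s<\kappa$.
\end{enumerate}
\end{lemma}

The proof is in Subsection \ref{SS:stationary}. Consider the third case. At initialization, input $x$ sends the zero memory to $\delta G^N(x)$, where
\[
G^N(x)=\frac1{\sqrt N}\sum_{j=1}^NB^j_0\tanh\big((W^j_0)^\top x\big).
\]
This field converges in law to a centred Gaussian field $G$, odd in $x$, with covariance
\[
\E\,G(x)G(x')=\mu_{b^2}\int\tanh(w^\top x)\tanh(w^\top x')\,\lambda(dw).
\]
We take $G$ independent of the data and set
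\begin{equation}\label{eq:R}
R=\sum_{k\ge0}\frac{G(X_k)}{a(X_0)\cdots a(X_k)}.
\end{equation}
A continuous function $G$ is called \emph{nondegenerate} if there is no constant $c$ with $G(X_0)=c\,(a(X_0)-1)$ almost surely. Almost every realization of the Gaussian field is nondegenerate (Subsection \ref{SS:init}). We use the following known result.

\begin{theorem}[Kesten \cite{Kesten}; Goldie {\cite[Theorem 4.1]{Goldie}}]\label{thm:goldie}
Let $(M,Q)$ be bounded, with $M>0$, $\log M$ non-arithmetic, and $\E M^\kappa=1$ for some $\kappa\in(0,\infty)$. Let $R$ be independent of $(M,Q)$ and have the same law as $Q+MR$. Then the limits $D_\pm=\lim_{t\to\infty}t^\kappa\,\PP(\pm R>t)$ exist, and
\[
D_++D_-=\frac{\E\big[|Q+MR|^\kappa-|MR|^\kappa\big]}{\kappa\,\E[M^\kappa\log M]}<\infty .
\]
This sum is positive unless $Q=c(1-M)$ almost surely for some constant $c$.
\end{theorem}

When $\kappa<\infty$ we apply it conditionally on $G$, with $M=1/a(X_0)$ and $Q=G(X_0)/a(X_0)$. This gives the tail constants $D_\pm(G)$ of \eqref{eq:R}. Define, for $u>0$,
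\begin{equation}\label{eq:rates}
\Psi(u)=\E\,F(X_0,u)^{-\kappa}-u^{-\kappa},\qquad \Lambda=\E\,\Psi(u^+_0),\qquad q_\pm=\Lambda D_\pm(G).
\end{equation}
We will see that $0<\Lambda<\infty$. Given $G$, let $(I_t)_{t\ge0}$ be the Markov process on $\{0,1\}$ that jumps from $0$ to $1$ at rate $q_+$ and from $1$ to $0$ at rate $q_-$, with $\PP(I_0=1\mid G)=\PP(R>0\mid G)$.

\begin{theorem}[Holding time of the memory]\label{thm:hold}
Let $\sigma=\tanh$, let Assumption \ref{as:iid} hold, and suppose that $\mu_b>\m_0$ and $\kappa<\infty$. For the untrained network, the process
\[
\big(\one\{v_{\fl{tN^{\kappa/2}}}>0\}\big)_{t>0}
\]
converges to $(I_t)_{t>0}$ in finite-dimensional distributions, jointly with $G^N\Rightarrow G$.
\end{theorem}

\subsection{Limits of the RNN outputs}

For a measurable family $(\mu_t)$ of laws of $\sH$, consider the equation
\begin{equation}\label{eq:ode}
\begin{aligned}
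g_t(h)&=-\alpha\int_0^t\!\!\int\big(g_s(\varsigma_{x,u})-y\big)\,\K(h,\varsigma_{x,u})\,\mu_s(d\sH)\,ds,\\
\K(h,h')&=\int\big(hh'+\mu_{c^2}\nabla h^\top\nabla h'\big)(w)\,\lambda(dw).
\end{aligned}
\end{equation}
It is linear with bounded coefficients, and has a unique solution in $(C_b^2(\R^d))^*$. For constant $\mu_t$ it is the ODE of \cite[Theorem 3.3]{LSS}. Its loss is $\mathcal L_t=\int(g_t(\varsigma_{x,u})-y)^2\mu_t(d\sH)$.

We say that \emph{the kernel limit is driven by} a possibly random family $(\mu_t)$ if, for all $T<\infty$ and $h\in C^2_b(\R^d)$,
\[
\Big(g^N_{\fl{Nt}}(h),\ \frac1N\sum_{k<Nt}(\hat Y_k-Y_k)^2\Big)_{t\le T}\ \Longrightarrow\ \Big(g_t(h),\ \int_0^t\mathcal L_s\,ds\Big)_{t\le T}
\]
in the Skorokhod space $D([0,T];\R^2)$.

\begin{theorem}[Deterministic limits without contraction]\label{thm:unique}
Let $\beta\in(1/2,1)$. If $\sigma$ is logistic, the kernel limit is driven by $\mu_t\equiv\mu^+$ for every $\mu_b>0$. If $\sigma=\tanh$ and $\mu_b\le\m_0$, it is driven by $\mu_t\equiv\mu^\circ$.
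\end{theorem}

\begin{theorem}[The three metastable regimes]\label{thm:main}
Let $\sigma=\tanh$, $\mu_b>\m_0$ and $\beta\in(1/2,3/4)$, and let Assumption \ref{as:iid} hold. Jointly with $G^N\Rightarrow G$, the kernel limit is driven by
\[
\mu_t=p_t\,\mu^++(1-p_t)\,\mu^-,
\]
where $p_t$ is given as follows.
\begin{enumerate}
\item[(a)] If $\mu_b<\m_2$, then $p_t\equiv D_+(G)/\big(D_+(G)+D_-(G)\big)$.
\item[(b)] If $\mu_b=\m_2$, then $p_t=I_t$.
\item[(c)] If $\mu_b>\m_2$, then $p_t\equiv\one\{R>0\}$. Unconditionally, this is a fair coin.
\end{enumerate}
The conclusion of (c) also holds for $\beta\in[3/4,1)$ when $\kappa>1/(2-2\beta)$.
\end{theorem}

Theorems \ref{thm:hold}--\ref{thm:main} are proved in Sections \ref{S:memory} and \ref{S:weak}.

\begin{remark}[Symmetric inputs]\label{rmk:sym}
Suppose that $X_0$ and $-X_0$ have the same law. Since $a$ is even and $G$ is odd, $R$ is symmetric given $G$. Hence $D_+=D_-$, and $p_t=1/2$ in (a). In (b), Theorem \ref{thm:goldie} gives
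\[
q_+=q_-=\frac{\Lambda\,\E\big[G(X_0)^2a(X_0)^{-2}\mid G\big]}{4\,\E\big[a(X_0)^{-2}\log(1/a(X_0))\big]}.
\]
The switching rate of the infinitely wide network is thus a quadratic form in the fluctuation of its initial weights.
\end{remark}

\begin{remark}[The limits are distinct]
The initial velocity in \eqref{eq:ode} is $\alpha\K(\cdot,\Theta)$, where $\Theta=\int y\,\varsigma_{x,u}\,\mu_0(d\sH)$, and it determines $\Theta$ near $w=0$. Let $d=1$. For $Y_k=X_k$ we have $\Theta'(0)=\E X_0^2\int\cosh^{-2}(u)\,\mu_0(d\sH)$, so the threshold $\m_0$ in Theorem \ref{thm:unique} is sharp. For $Y_k=1$ we have $\Theta(0)=(2p_0-1)\E\tanh u^+_0$, so $g$ is random whenever $p_0$ is. This can happen in (a). If the inputs lie in $[1,2]$, the covariance of $G$ is positive there, so $G>0$ on $[1,2]$ with positive probability, and likewise $G<0$. These events give $p_t=1$ and $p_t=0$.
\end{remark}

\begin{remark}[Scope]
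Training moves the memory map by $\mathcal O(N^{2\beta-2})$ (Lemma \ref{lem:map}). This bound is $o(N^{-1/2})$ exactly when $\beta<3/4$. We do not determine the limit when $\beta\ge3/4$ and $\kappa\le1/(2-2\beta)$, nor for correlated inputs when $\mu_b>\m_0$. Unlike \cite{LSS}, we treat only two activations and give no rate of convergence.
\end{remark}

\subsection{The gain at which the limit RNN starts to learn}

One might expect the memory to become useful as soon as it is nonzero, at $\mu_b=\m_0$. For tasks such as Example \ref{ex:recall} the threshold is the larger value $\m_2$.

\begin{corollary}
Let $\sigma=\tanh$ and $\beta\in(1/2,3/4)$, and let Assumption \ref{as:iid} hold with symmetric inputs. Suppose that $Z_{k+1}$ is a function of $(X_k,Z_k)$, and that $Y_k=f(Z_k,\eta_k)$.
\begin{enumerate}
\item If $\mu_b<\m_2$, then $g_t=0$ and $\mathcal L_t=\mathcal L_0$ for all $t$.
\end{enumerate}
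Suppose also that $\E[Y_0\tanh u_0^+]\ne0$, as in Example \ref{ex:recall}. Then, almost surely:
\begin{enumerate}
\setcounter{enumi}{1}
\item If $\mu_b>\m_2$, then $\mathcal L_t<\mathcal L_0$ for all $t>0$.
\item If $\mu_b=\m_2$, then $\mathcal L_t<\mathcal L_0$ for $t>0$ until the first jump of $I$. At that finite time the loss jumps above $\mathcal L_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The input $X_0$ is symmetric and independent of $(Z_0,Y_0,u_0^+)$. So the map $(x,u)\mapsto(-x,-u)$ exchanges $\mu^+$ and $\mu^-$, preserves $\mu^\circ$, and changes the sign of $\varsigma_{x,u}$. For $\mu_b<\m_2$ the driving law is $\mu^\circ$ or $\frac12(\mu^++\mu^-)$. Hence $\int y\,\varsigma_{x,u}\,\mu_t(d\sH)=0$, and $g=0$ is the solution of \eqref{eq:ode}.

While $\mu_t$ is constant, differentiation as in \cite[Subsection 3.3]{LSS} gives $\dot{\mathcal L}_t=-2\alpha\K(\rho_t,\rho_t)\le0$, where $\rho_t=\int(g_t(\varsigma_{x,u})-y)\varsigma_{x,u}\,\mu_t(d\sH)$. For $\mu_b\ge\m_2$ we have $|\rho_0(0)|=|\E[Y_0\tanh u_0^+]|>0$. The density of $W_0^1$ is positive near $0$, so $\dot{\mathcal L}_0<0$.

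Finally, by the symmetry above, the losses of $g_t$ under $\mu^+$ and $\mu^-$ sum to $2\mathcal L_0+2\int g_t(\varsigma_{x,u})^2\mu^+(d\sH)$. If one is below $\mathcal L_0$, the other is above it. The first jump time is finite because $q_+=q_->0$.
\end{proof}

\section{Proof of Metastability of the Memory Layer}\label{S:memory}

In this section $C$ and $c$ denote positive constants that do not depend on $N$ and may change between lines. We write $\asymp$ for equality up to such constants.

\subsection{Stationary laws}\label{SS:stationary}

For both activations $\sigma'$ is positive, even and log-concave. The function $\partial_uF(x,\cdot)$ is a multiple of its convolution with an even log-concave law, so it is even and log-concave by Pr\'ekopa's theorem. It is also real-analytic and nonconstant. It therefore decreases strictly on $[0,\infty)$. Since $F(x,0)\ge0$, the ratio $F(x,u)/u$ decreases strictly in $u>0$. For $\sigma=\tanh$ the map $F(x,\cdot)$ is odd, and for $0<|u|\le\bar u$,
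\begin{equation}\label{eq:F}
c\le F(x,u)/u<a(x)\le C,\qquad a(x)-F(x,u)/u\le Cu^2.
\end{equation}

We record a consequence of \eqref{eq:F}. Let $0<|v|\le\bar u$, and let $v'$ be a random variable with $|v'-F(X_0,v)|\le\omega|v|$, where $\omega$ is small. Then $v'$ has the sign of $v$, it satisfies $|v'|\ge c|v|$, and for each fixed $s>0$,
\begin{equation}\label{eq:onestep}
\E|v'|^{-s}=|v|^{-s}\big(\E\,a(X_0)^{-s}+\mathcal O(\omega+v^2)\big).
\end{equation}
If $s<\kappa$ and $\omega$ is small enough, then \eqref{eq:kappa} gives
\begin{equation}\label{eq:negmoment}
\E|v'|^{-s}\le(1-c)|v|^{-s}+C.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:stationary}]
The listed laws are stationary. For the converse we use the ratio argument for sublinear monotone systems \cite{Chueshov}. Extend a stationary law to a two-sided stationary process. By monotonicity $|u_k|\le u_k^+$. The sign of $u_k$ does not depend on $k$, and it is positive in the logistic case. On the shift-invariant event $\{u_0\neq0\}$, the ratio $|u_k|/u_k^+$ is nondecreasing in $k$, and it increases strictly unless it equals one. By stationarity it equals one. A shift-invariant event is independent of the ergodic data process. So the law is a mixture of $\mu^+$, $\mu^-$ and $\mu^\circ$, and it is $\mu^+$ in the logistic case.

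Let $\sigma=\tanh$. The event $\{u^+_0>0\}$ has probability zero or one. In the second case, $\log u_1^+-\log u_0^+$ is a bounded difference of identically distributed variables, so it has mean zero. By \eqref{eq:F} it is strictly less than $\log a(X_0)$. Hence $\mu_b>\m_0$, which proves the second statement. For the moment bound in the third, iterate \eqref{eq:negmoment} with $\omega=0$ from $\bar u$ and use monotone convergence.
\end{proof}

When $\kappa<\infty$, \eqref{eq:kappa} and \eqref{eq:F} give $0<\Psi(u)\le Cu^{2-\kappa}$. The moment bound then shows that $0<\Lambda<\infty$.

\subsection{Averaging}

For each $N$, let $(v_k)$ be any adapted sequence with $v_0=0$ and $|v_k|\le\bar u$. Fix $T$ and a time scale $n$ that is a positive power of $N$. All steps below satisfy $k\le nT$. Put $\sH_k=(X_k,Z_k,Y_k,v_k)$ and define the occupation measure $\Gamma^N$ by
\[
\int\phi\,d\Gamma^N=\frac1n\sum_{k<nT}\phi(k/n,\sH_k).
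\]
These random measures have bounded mass on a compact set, so their laws are tight.

\begin{lemma}\label{lem:avg}
Suppose that $|v_{k+1}-F(X_k,v_k)|$ is bounded by a deterministic sequence tending to zero with $N$. Then every limit point of $\Gamma^N$ has the form $dt\,\mu_t(d\sH)$, where $\mu_t$ is stationary for the mean-field chain for almost every $t$.
\end{lemma}

\begin{proof}
Let $\mathsf Q$ be the transition operator of the mean-field chain. It is Feller. For continuous $\phi$, the variable $\phi(\sH_{k+1})-\mathsf Q\phi(\sH_k)$ is a bounded martingale difference plus a uniformly small error. Multiply by $\zeta(k/n)/n$, with $\zeta$ continuous, and sum over $k$. Shifting the index in the first term costs $o(1)$. Therefore $\int\zeta\,(\phi-\mathsf Q\phi)\,d\Gamma^N\to0$ in $L^2$. Apply this to countable dense sets of $\phi$ and $\zeta$.
\end{proof}

\subsection{The time spent near zero}

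For the rest of this section $\sigma=\tanh$, $\mu_b>\m_0$, and Assumption \ref{as:iid} holds. We fix a deterministic nondegenerate $G$ and suppose that
\begin{equation}\label{eq:pert}
\big|v_{k+1}-F(X_k,v_k)-\delta G(X_k)\big|\le\delta\,\big(\omega_N+C|v_k|\big),
\end{equation}
where $\omega_N\to0$ is deterministic. The rescaled memory $\xi_k=v_k/\delta$ satisfies
\begin{equation}\label{eq:lin}
\big|\xi_{k+1}-a(X_k)\xi_k-G(X_k)\big|\le\omega_N+C|v_k|+Cv_k^2|\xi_k|.
\end{equation}
Also $|v_{k+1}-F(X_k,v_k)|\le C\delta$. Hence there is $L\ge1$ such that
\begin{equation}\label{eq:far}
|\xi_k|\ge L\quad\Longrightarrow\quad \xi_k\xi_{k+1}>0\ \text{ and }\ |\xi_{k+1}|\ge|\xi_k|/L.
\end{equation}
On $\{|\xi_k|\ge L\}$, formula \eqref{eq:onestep} holds conditionally on $\F_k$ with $\omega=C/|\xi_k|$.

Let $\sP\phi(\xi)=\E\,\phi(a(X_0)\xi+G(X_0))$ be the transition operator of the linearized chain. Started from $\xi$, that chain equals $\Pi_j(\xi+R_j)$ at step $j$. Here $\Pi_j=a(X_0)\cdots a(X_{j-1})$, and $R_j$ is the sum of the first $j$ terms of \eqref{eq:R}. For $0<s<\kappa$ the moments $\E\Pi_j^{-s}$ decay geometrically. So $\Pi_j\to\infty$, and $R^*=\sum_k|G(X_k)|/\Pi_{k+1}$ has a finite moment of order $s$.

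The law of $R$ has no atoms. Otherwise, let $\mathcal S$ be the finite set of atoms of largest mass. We have $a(X_0)R-G(X_0)=R'$, where $R'$ is a copy of $R$ independent of $X_0$. Maximality gives $a(X_0)\mathcal S-G(X_0)\subset\mathcal S$ almost surely. If $\mathcal S$ has at least two points, this forces $a(X_0)\le1$, contrary to $\mu_b>\m_0$. If $\mathcal S$ has one point, then $G$ is degenerate.

\begin{lemma}[Escape from zero]\label{lem:escape}
Let $0<s<\kappa$. There are a function $U(\xi)\asymp(1+|\xi|)^{-s}$ and a constant $r_0>0$ such that, for large $N$,
\begin{equation}\label{eq:U}
\E_kU(\xi_{k+1})\le(1-c)U(\xi_k)\qquad\text{on }\{|v_k|\le r_0\}.
\end{equation}
Moreover, for all $r\ge1$,
\begin{equation}\label{eq:small}
\PP(|\xi_k|\le r)\le Cr^s\big((1-c)^k+\delta^s\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $\phi(\xi)=(1+|\xi|)^{-s}$. From $1+|\xi|\le|\xi+R_j|+1+R^*$ we get
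\[
\frac{\sP^j\phi(\xi)}{\phi(\xi)}\le2^s\,\E\Pi_j^{-s}+2^s\,\E\big[(1+R^*)^s\,\phi(\Pi_j(\xi+R_j))\big].
\]
The distribution function of $R$ is uniformly continuous, $R_j\to R$ and $\Pi_j\to\infty$. Hence $\phi(\Pi_j(\xi+R_j))\to0$ in probability, uniformly in $\xi$. Since $(1+R^*)^s$ is integrable, the right-hand side tends to zero uniformly.

Choose $J$ with $\sP^J\phi\le\phi/2$ and set $U=\sum_{j<J}\sP^j\phi$. The functions $a$, $1/a$ and $G$ are bounded, so $1+|\Pi_j(\xi+R_j)|\asymp1+|\xi|$ for $j\le J$. It follows that
\[
U\asymp\phi,\qquad |U'(\xi)|\le C(1+|\xi|)^{-s-1}\ \text{a.e.},\qquad \sP U\le U-\phi/2\le(1-2c)U.
\]
On $\{|v_k|\le r_0\}$ the error in \eqref{eq:lin} is at most $(\omega_N+Cr_0)(1+|\xi_k|)$. For small $r_0$ and large $N$ it changes $U$ by at most $cU(\xi_k)$. This proves \eqref{eq:U}.

On $\{|v_k|>r_0\}$, \eqref{eq:far} gives $U(\xi_{k+1})\le C\delta^s$. Thus $\E U(\xi_k)\le C(1-c)^k+C\delta^s$, and Markov's inequality gives \eqref{eq:small}.
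\end{proof}

For fixed $r>0$, \eqref{eq:small} implies $\E\,\Gamma^N(|u|<r)\le Cr^s+C\log(N)/n$. So limit points of $\Gamma^N$ put no mass on $\{u=0\}$. By Lemmas \ref{lem:stationary} and \ref{lem:avg}, each of them has the form
\begin{equation}\label{eq:limitform}
dt\,\big(p_t\mu^++(1-p_t)\mu^-\big)(d\sH),\qquad 0\le p_t\le1.
\end{equation}
To identify $p_t$ we need a bound with the exact exponent $\kappa$.

\begin{lemma}[Sharp occupation bound]\label{lem:occ}
If $\kappa<\infty$, then for large $N$ and all $r\ge1$,
\[
\sum_{k<nT}\PP(|\xi_k|\le r)\le Cr^\kappa(1+n\delta^\kappa).
\]
\end{lemma}

\begin{proof}
Fix $s$ with $\max(0,\kappa-2)<s<\kappa$, and take $U$ and $r_0$ from Lemma \ref{lem:escape}. We may assume $r\delta\le r_0$, as the bound is trivial otherwise. Let
\[
V(\xi)=|\xi|^{-\kappa}-A|\xi|^{-\kappa-1}+\delta^{\kappa-s}|\xi|^{-s},
\]
with $A$ chosen below. By \eqref{eq:kappa}, $\E a(X_0)^{-\kappa-1}=1+c_1$ and $\E a(X_0)^{-s}=1-c_2$ with $c_1,c_2>0$. Write $\xi=\xi_k$ and $v=v_k$. For $|\xi|\ge L$, \eqref{eq:onestep} gives
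\begin{align*}
\E_kV(\xi_{k+1})-V(\xi)\le{}&C_1|\xi|^{-\kappa}\big(|\xi|^{-1}+v^2\big)-A|\xi|^{-\kappa-1}\big(c_1-C_1|\xi|^{-1}-C_1v^2\big)\\
&-\delta^\kappa|v|^{-s}\big(c_2-C_1|\xi|^{-1}-C_1v^2\big),
\end{align*}
with $C_1$ independent of $A$. Take $A=2C_1/c_1$, and then $L_1\ge\max(1,2A)$ with $C_1/L_1\le\min(c_1,c_2)/2$. For $|\xi|\ge LL_1$ the right-hand side is at most
\[
\delta^\kappa\big(C|v|^{2-\kappa}+C|v|^{2-s}-\tfrac12c_2|v|^{-s}\big)\le C\delta^\kappa,
\]
because $2-\kappa>-s$. Now redefine $V=+\infty$ on $|\xi|<L_1$. By \eqref{eq:far} we still have
\begin{equation}\label{eq:V}
\E_kV(\xi_{k+1})\le V(\xi_k)+C\delta^\kappa\qquad\text{on }\{|\xi_k|\ge LL_1\}.
\end{equation}
Also $V(\xi)\asymp|\xi|^{-\kappa}$ for $L_1\le|\xi|\le\bar u/\delta$.

Set $\Phi=\min\{V,(A'r)^{s-\kappa}U\}$, so that $0\le\Phi\le C$. For a large constant $A'$, independent of $r$, the minimum equals its second entry whenever $|\xi|\le LL_1r$. In particular $\Phi(\xi)\ge cr^{-\kappa}$ for $|\xi|\le r$. We claim that
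\[
\E_k\Phi(\xi_{k+1})\le\Phi(\xi_k)+C\delta^\kappa-cr^{-\kappa}\one\{|\xi_k|\le r\}.
\]
If $|v_k|>r_0$, then $|\xi_k|>r$ and $\Phi(\xi_{k+1})\le V(\xi_{k+1})\le C\delta^\kappa$. If $|v_k|\le r_0$, use \eqref{eq:U} when $\Phi(\xi_k)$ equals the second entry, and \eqref{eq:V} otherwise. Taking expectations and summing over $k$ proves the lemma.
\end{proof}

\subsection{The rate of sign changes}

Let $\kappa<\infty$. The function $\pi(\xi)=\PP(\xi+R>0)$ is continuous and satisfies $\sP\pi=\pi$. By Theorem \ref{thm:goldie}, $\pi(\xi)=\bar\pi(\xi)+o(|\xi|^{-\kappa})$ as $|\xi|\to\infty$, where
\[
\bar\pi(\xi)=1-D_-\xi^{-\kappa}\quad(\xi>0),\qquad \bar\pi(\xi)=D_+|\xi|^{-\kappa}\quad(\xi<0).
\]
Fix a continuous nondecreasing function $\chi$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $M\ge1$ our test function is
\[
\pi_M(\xi)=\pi(\xi)+\chi(|\xi|/M)\big(\bar\pi(\xi)-\pi(\xi)\big).
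\]
Thus $e_M:=M^\kappa\sup|\pi_M-\pi|\to0$ as $M\to\infty$. Put
\[
I^N_t=\one\{v_{\fl{nt}}>0\},\qquad \ell(p)=q_+(1-p)-q_-p.
\]

\begin{lemma}\label{lem:drift}
There is a martingale $(\mathcal M_k)$ with $\mathcal M_0=0$ and $\E\mathcal M_k^2\le C(1+n\delta^\kappa)$ such that, for every $t\le T$,
\begin{equation}\label{eq:drift}
\pi_M(\xi_{\fl{nt}})=\pi(0)+n\delta^\kappa\int_0^t\ell(I^N_s)\,ds+\mathcal M_{\fl{nt}}+(1+n\delta^\kappa)\,\mathcal E_t,
\end{equation}
where $\lim_{M\to\infty}\limsup_{N\to\infty}\E|\mathcal E_t|=0$.
\end{lemma}

\begin{proof}
Let $d_k=\E_k\pi_M(\xi_{k+1})-\pi_M(\xi_k)$, and let $\mathcal M$ be the martingale in the Doob decomposition of $\pi_M(\xi_k)$. Lemma \ref{lem:occ} gives, for every $j\ge0$,
\begin{equation}\label{eq:shell}
\E\sum_{k<nT}|\xi_k|^{-\kappa}\,\one\{2^j\le|\xi_k|<2^{j+1}\}\le C(1+n\delta^\kappa).
\end{equation}
By \eqref{eq:far}, $|\pi_M(\xi_{k+1})-\pi_M(\xi_k)|\le C(1+|\xi_k|)^{-\kappa}$. Squaring and using \eqref{eq:shell}, together with Lemma \ref{lem:occ} for $r=1$, gives the bound on $\E\mathcal M_k^2$.

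To compute the drift, let $\Xi(v)=-D_-\Psi(v)$ for $v>0$ and $\Xi(v)=D_+\Psi(-v)$ for $v<0$. The truncation $\Xi_M(v)=\chi(M|v|)\Xi(v)$ is bounded and continuous. Fix $M$ and consider two regions.

If $|\xi_k|\le2LM$, the error in \eqref{eq:lin} tends to zero uniformly, and $\Xi_M(v_k)=0$ for large $N$. Since $\pi$ is uniformly continuous and $\sP\pi=\pi$,
\[
|d_k-\delta^\kappa\Xi_M(v_k)|\le2e_MM^{-\kappa}+o(1).
\]

If $|\xi_k|>2LM$, then by \eqref{eq:far} the points $\xi_k$ and $\xi_{k+1}$ have the same sign, and $\pi_M=\bar\pi$ at both. Since $v_{k+1}=F(X_k,v_k)(1+\mathcal O(1/|\xi_k|))$, definition \eqref{eq:rates} gives $d_k=\delta^\kappa\Xi(v_k)+\mathcal O(|\xi_k|^{-\kappa-1})$. Using $\Psi(u)\le Cu^{2-\kappa}$, we obtain
\[
|d_k-\delta^\kappa\Xi_M(v_k)|\le C|\xi_k|^{-\kappa}\big(|\xi_k|^{-1}+v_k^2\,\one\{|v_k|\le2/M\}\big).
\]

Apply Lemma \ref{lem:occ} to the first region and \eqref{eq:shell} to the second. The two terms in the last bracket give geometric series over the dyadic shells, so
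\[
\limsup_{N\to\infty}\frac{1}{1+n\delta^\kappa}\,\E\sum_{k<nT}|d_k-\delta^\kappa\Xi_M(v_k)|\le C\big(e_M+M^{-1}+M^{-2}\big).
\]

It remains to average $\Xi_M$. Let $\Lambda_M=\E[\chi(Mu_0^+)\Psi(u_0^+)]$, which tends to $\Lambda$. The bounded function $\Xi_M(u)-(\Lambda_M/\Lambda)\,\ell(\one\{u>0\})$ is continuous away from $0$ and has mean zero under both $\mu^+$ and $\mu^-$. All limit points of $\Gamma^N$ have the form \eqref{eq:limitform}, and therefore
\[
\frac1n\sum_{k<\fl{nt}}\Xi_M(v_k)-\frac{\Lambda_M}\Lambda\int_0^t\ell(I^N_s)\,ds\longrightarrow0\quad\text{in }L^1.
\]
Combining the last two displays proves \eqref{eq:drift}.
\end{proof}

\subsection{The three regimes}

\begin{proposition}\label{prop:ab}
Suppose that $\kappa<\infty$ and that \eqref{eq:pert} holds for $k\le nT$.
\begin{enumerate}
\item[(a)] If $n\delta^\kappa\to\infty$, then $\Gamma^N$ converges in law to \eqref{eq:limitform} with $p_t=D_+/(D_++D_-)$.
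\item[(b)] If $n\delta^\kappa=1$, then $(I^N_t)_{0<t\le T}$ converges to $(I_t)$ in finite-dimensional distributions, and $\Gamma^N$ converges in law to \eqref{eq:limitform} with $p_t=I_t$.
\end{enumerate}
\end{proposition}

\begin{proof}
Along any subsequence on which $\Gamma^N$ converges, the measure $I^N_t\,dt$ converges jointly with it to $p_t\,dt$.

(a) Divide \eqref{eq:drift} by $n\delta^\kappa$, and let $N\to\infty$ and then $M\to\infty$. This gives $\int_0^t\ell(p_s)\,ds=0$ for every $t$. Since $q_++q_->0$, the value of $p_t$ follows.

(b) For $t>0$, \eqref{eq:small} shows that $|\xi_{\fl{nt}}|\to\infty$ in probability. Hence $\pi_M(\xi_{\fl{nt}})-I^N_t\to0$ in $L^1$. Fix $t_0>0$ and let $m^N(t)=\E_{\fl{nt_0}}I^N_t$. Subtract \eqref{eq:drift} at $t_0$ from \eqref{eq:drift} at $t\ge t_0$ and condition. Because $\ell$ is affine,
\[
m^N(t)-I^N_{t_0}-\int_{t_0}^t\ell(m^N(s))\,ds\longrightarrow0\quad\text{in }L^1.
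\]
The left-hand side is uniformly bounded. Let $\varphi_t$ be the flow of $\dot m=\ell(m)$. Gr\"onwall's inequality and dominated convergence give $m^N(t)-\varphi_{t-t_0}(I^N_{t_0})\to0$ in $L^1$. The same argument from time zero gives $\E I^N_t\to\varphi_t(\pi(0))$.

Now $\varphi_t(i)$ is the probability that the two-state process started at $i$ is in state $1$ at time $t$. Induction on the number of times gives convergence of the finite-dimensional distributions. By Fubini's theorem, all moments of $\int\zeta(t)I^N_t\,dt$ then converge to those of $\int\zeta(t)I_t\,dt$, for every continuous $\zeta$. This identifies the law of $p_t\,dt$.
\end{proof}

The third regime needs \eqref{eq:pert} only for a short initial period.

\begin{proposition}\label{prop:c}
Let $n=N$ and $k_1=\lceil\log^2N\rceil$. Suppose that \eqref{eq:pert} holds for $k\le k_1$. Suppose also that $|v_{k+1}-F(X_k,v_k)|\le C\delta'$ for $k\le NT$, where $N(\delta')^s\to0$ for some $0<s<\kappa$. Then $\Gamma^N$ converges in law to \eqref{eq:limitform} with $p_t=\one\{R>0\}$.
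\end{proposition}

\begin{proof}
Fix $k_0$. By \eqref{eq:far} and \eqref{eq:small}, the probability of a sign change between steps $k_0$ and $k_1$ is at most $C(1-c)^{k_0}+Ck_1\delta^s$. By \eqref{eq:lin}, $\xi_{k_0}\to\Pi_{k_0}R_{k_0}$ as $N\to\infty$. Also $R_{k_0}\to R\ne0$ as $k_0\to\infty$. Hence $v_{k_1}$ has the sign of $R$ with probability tending to one.

Fix $r>0$. By \eqref{eq:small}, the event $\mathcal A=\{|v_{k_1}|>r\}$ has probability at least $1-Cr^s$ for large $N$. Let $\tau$ be the first $k\ge k_1$ with $|v_k|\le L'\delta'$. For a large constant $L'$, the sign does not change between $k_1$ and $\tau$, and \eqref{eq:negmoment} applies at every step $k_1\le k<\tau$. By induction,
\[
\E\big[|v_k|^{-s};\,\mathcal A,\ \tau\ge k\big]\le r^{-s}+C\qquad(k_1\le k\le NT).
\]
Markov's inequality gives $\PP(\mathcal A,\tau\le NT)\le C(r^{-s}+1)N(\delta')^s\to0$. It also gives $\PP(\mathcal A,\tau\ge k,|v_k|\le\varrho)\le(r^{-s}+C)\varrho^s$. Let $N\to\infty$, then $\varrho\to0$, then $r\to0$. We conclude that the sign is constant after $k_1$ with probability tending to one, and that limit points of $\Gamma^N$ put no mass on $\{u=0\}$. Lemmas \ref{lem:stationary} and \ref{lem:avg} finish the proof.
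\end{proof}

\section{Proof of Weak Convergence of the Outputs}\label{S:weak}

We return to the trained network. We condition on its initial parameters, verify \eqref{eq:pert}, and pass to the limit in the evolution of $g^N$. Write
\[
\av{\phi}_k=\frac1N\sum_{i=1}^N\phi(C^i_k,W^i_k,B^i_k)
\]
for functions $\phi$ of $(c,w,b)$. Thus $g^N_k(h)=\eps^{-1}\av{c\,h}_k$. Fix $T$ and a test function $h_0\in C^2_b(\R^d)$.

\subsection{Conditioning on the initialization}\label{SS:init}

Consider the finitely many families of functions
\begin{equation}\label{eq:families}
\phi=b^ic^j\,\tau_1(w^\top x+u)\,\tau_2(w^\top x'+u'),\qquad i,j\in\{0,1\},\quad\tau_1,\tau_2\in\{1,\sigma,\sigma'\}.
\end{equation}
Let $K_N$ be the largest $C^1$ norm, in the variables $(x,u,x',u')$, of the functions $\delta^{-1}(\av\phi_0-\int\phi\,d\lambda)$. Every derivative of $\phi$ in these variables is bounded by a polynomial in $|w|$, and log-concave laws have all moments. By independence, the expected squared Sobolev norms of every order are therefore bounded in $N$. Sobolev embedding gives $\sup_N\E K_N^2<\infty$.

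For $\sigma=\tanh$, this bound and the central limit theorem give $G^N\Rightarrow G$ in the uniform norm. Under Assumption \ref{as:iid} the support of $X_0$ is infinite, so it contains nonzero points $x,x'$ with $x'\neq\pm x$. The analytic functions $\tanh(w^\top x)$ and $\tanh(w^\top x')$ are linearly independent, as their Taylor coefficients of degrees one and three show. Hence $(G(x),G(x'))$ has a density. A degenerate $G$ would make this vector a multiple of $(a(x)-1,a(x')-1)$. So $G$ is almost surely nondegenerate.

We also have $\E\,g^N_0(h_0)^2=\mathcal O(N^{1-2\beta})\to0$, and the empirical law $\lambda^N$ of the initial parameters converges weakly to $\lambda$.

It suffices to prove our limits along a further subsequence of any given subsequence. By tightness and Skorokhod's representation theorem, we may then couple the initializations for different $N$ so that, almost surely,
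\begin{equation}\label{eq:good}
\sup_NK_N<\infty,\qquad\lambda^N\to\lambda,\qquad g^N_0(h_0)\to0,
\end{equation}
and, for $\sigma=\tanh$, $G^N\to G$ uniformly. We keep the data independent of the initializations and condition on the latter. Convergence in law under this conditioning implies joint convergence with $G^N$, by dominated convergence. From now on the initial parameters are deterministic, and $\mathcal O(\cdot)$ and $o(\cdot)$ denote deterministic bounds that are uniform in $k\le NT$.

\subsection{Pre-limit evolution of the output and the memory}

\begin{lemma}\label{lem:apriori}
For large $N$ and all $k\le NT$ we have $|v_k|\le\bar u$ and $\sup_{x,u}|g^N_k(\varsigma_{x,u})|=\mathcal O(1)$, and every parameter is within $\mathcal O(\eps)$ of its initial value. Uniformly over $h=h_0$ and $h=\varsigma_{x,u}$,
\begin{equation}\label{eq:prelimit}
g^N_k(h)=-\frac\alpha N\sum_{l<k}\big(g^N_l(\varsigma_l)-Y_l\big)\K(h,\varsigma_l)+o(1).
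\end{equation}
\end{lemma}

The proof, in Appendix \ref{S:apriori}, does not depend on the dynamics of the memory. The displacement $\eps$ of a single parameter is much larger than $\delta$, so it is not by itself enough for \eqref{eq:pert}. The next lemma gains a second factor $\eps$ from the centring of the output weights.

\begin{lemma}\label{lem:map}
Let $F^N_k(x,u)=\av{b\,\varsigma_{x,u}}_k$. For $k\le NT$,
\begin{equation}\label{eq:map}
v_{k+1}=F^N_0(X_k,v_k)+\mathcal O\big(\eps^2(k+1)/N\big).
\end{equation}
\end{lemma}

\begin{proof}
A function \eqref{eq:families} with $j=1$ has $\lambda$-mean zero, so its average over the initial parameters is $\mathcal O(\delta)$ by \eqref{eq:good}. By Lemma \ref{lem:apriori}, evaluating its factors at trained parameters changes the average by $\mathcal O(\eps)$. All such averages are therefore $\mathcal O(\eps)$. The average in the update of $B$ is one of them, and $r_k=\mathcal O(1)$. Hence $B^i_{k+1}-B^i_k=\mathcal O(\eps^2/N)$.

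Taylor's formula now gives, uniformly in $(x,u)$,
\[
F^N_{k+1}(x,u)-F^N_k(x,u)=-\frac{\alpha\eps}Nr_k\,\av{bc\,\nabla\varsigma_{x,u}^\top\nabla\varsigma_k}_k+\mathcal O(\eps^2/N).
\]
The average here is $x^\top X_k$ times one of the same kind, so the whole increment is $\mathcal O(\eps^2/N)$. Sum these increments and use
\[
v_{k+1}=\frac1N\sum_jB^j_{k+1}\varsigma_k(W^j_k)=F^N_k(X_k,v_k)+\mathcal O(\eps^2/N).\qedhere
\]
\end{proof}

\subsection{Completion of the proofs}

By \eqref{eq:good}, $F^N_0-F=\mathcal O(\delta)$ in the $C^1$ norm. Lemma \ref{lem:map} therefore gives
\begin{equation}\label{eq:crude}
v_{k+1}=F(X_k,v_k)+\mathcal O(\delta'),\qquad\delta'=\max(\delta,\eps^2).
\end{equation}
For $\sigma=\tanh$ we have $F^N_0(x,0)-F(x,0)=\delta G^N(x)$, and so
\begin{equation}\label{eq:fine}
F^N_0(x,u)=F(x,u)+\delta G(x)+o(\delta)+\mathcal O(\delta|u|).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:hold}]
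Without training, $v_{k+1}=F^N_0(X_k,v_k)$ for all $k$. By \eqref{eq:fine}, condition \eqref{eq:pert} holds on any time scale. Apply Proposition \ref{prop:ab}(b) with $n=N^{\kappa/2}$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:unique} and \ref{thm:main}]
Take $n=N$. We first show that $\Gamma^N\Rightarrow dt\,\mu_t$ for the stated family $(\mu_t)$.
\begin{itemize}
\item For Theorem \ref{thm:unique}, this follows from \eqref{eq:crude} and Lemmas \ref{lem:avg} and \ref{lem:stationary}.
\item If $\beta<3/4$, then $\eps^2=o(\delta)$, so \eqref{eq:map} and \eqref{eq:fine} give \eqref{eq:pert} for $k\le NT$. Since $n\delta^\kappa=N^{1-\kappa/2}$, Proposition \ref{prop:ab} covers cases (a) and (b).
\item For every $\beta$, \eqref{eq:map} and \eqref{eq:fine} give \eqref{eq:pert} for $k\le\lceil\log^2N\rceil$. If $\kappa>\max\{2,1/(2-2\beta)\}$, then $N(\delta')^s\to0$ for some $s<\kappa$. By \eqref{eq:crude}, Proposition \ref{prop:c} covers case (c). The coin is fair because $G$ and $-G$ have the same law.
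\end{itemize}

It remains to pass from $\Gamma^N$ to the outputs. By Skorokhod's theorem it is enough to consider a sequence of realizations with $\Gamma^N\to dt\,\mu_t$. Let $f^N(t,x,u)=g^N_{\fl{Nt}}(\varsigma_{x,u})$. Equation \eqref{eq:prelimit} reads
\begin{equation}\label{eq:integral}
g^N_{\fl{Nt}}(h)=-\alpha\int_{\{s<t\}}\big(f^N(s,x,u)-y\big)\K(h,\varsigma_{x,u})\,\Gamma^N(ds,d\sH)+o(1).
\end{equation}
Taking $h=\varsigma_{x',u'}$ shows that $f^N$ is within $o(1)$ of a bounded equi-Lipschitz family. By the Arzel\`a--Ascoli theorem, every subsequence has a uniformly convergent subsequence. Its limit solves \eqref{eq:ode} restricted to the functions $\varsigma_{x,u}$, and by Gr\"onwall's inequality it equals $g_t(\varsigma_{x,u})$. So the whole sequence $f^N$ converges uniformly.

Taking $h=h_0$ in \eqref{eq:integral} gives $g^N_{\fl{Nt}}(h_0)\to g_t(h_0)$. The running loss equals $\int_{\{s<t\}}(f^N-y)^2\,d\Gamma^N$, which converges to $\int_0^t\mathcal L_s\,ds$. Both processes are equi-Lipschitz up to $o(1)$, so the convergence is uniform on $[0,T]$.
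\end{proof}

\appendix
\section{A-priori Estimates on Training}\label{S:apriori}

\begin{proof}[Proof of Lemma \ref{lem:apriori}]
We follow the linearization in \cite{LSS}, making it uniform in the value of the memory. Clipping gives $r_k=\mathcal O(N^\gamma)$. Sum the updates \eqref{eq:sgd}, first for $C$ and then for $W$ and $B$. Every parameter moves by $\mathcal O(\eps N^\gamma)=o(1)$. In particular $|v_k|\le\bar u$ for large $N$.

For $h$ in a bounded subset of $C^2_b(\R^d)$, Taylor's formula gives
\[
g^N_{k+1}(h)-g^N_k(h)=-\frac\alpha Nr_k\Big(\av{h\,\varsigma_k+c^2\nabla h^\top\nabla\varsigma_k}_k+\mathcal O(\eps N^{\gamma-1})\Big).
\]
The integrands are uniformly bounded and Lipschitz on the range of the parameters, and weak convergence is uniform over such classes. Since the parameters move by $o(1)$ and $\lambda^N\to\lambda$, we get
\begin{equation}\label{eq:increment}
g^N_{k+1}(h)-g^N_k(h)=-\frac\alpha Nr_k\big(\K(h,\varsigma_k)+o(1)\big).
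\end{equation}

Let $A_k=\sup_{x,u}|g^N_k(\varsigma_{x,u})|$. Then $A_0\le K_N\delta/\eps=o(1)$ and $|r_k|\le A_k+\|f\|_\infty$. By \eqref{eq:increment}, $A_{k+1}\le A_k+\mathcal O(1+A_k)/N$, so $A_k=\mathcal O(1)$ for $k\le NT$. The clipping is therefore inactive for large $N$, and $r_k=g_k^N(\varsigma_k)-Y_k=\mathcal O(1)$. Summing \eqref{eq:sgd} again gives displacements $\mathcal O(\eps)$, and summing \eqref{eq:increment} gives \eqref{eq:prelimit}.
\end{proof}

\end{document}
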